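# Voltage Monotonicity of the Slip-Free Region of Attraction and the Worst-Case Single Sag of PLL-Based VSCs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Large-signal criteria for the grid-synchronization stability (GSS) of voltage source converters (VSCs) are derived at a constant grid voltage and usually tested with rectangular sags. Whether such a test covers sags of other shapes is not evident, because the damping of the phase-locked loop (PLL) is indefinite. This paper answers the question for the standard second-order model with fixed current references and no grid phase jump. It is proved that, above the small-signal voltage limit, the exact slip-free region of attraction can only grow with the grid voltage. A slip-free certificate obtained at one voltage therefore survives every monotone recovery. It is further proved that, for any level above that limit, the VSC rides through all single sags down to that level, of any shape and duration, if and only if it rides through a permanent step to it. The results hold in inverter and rectifier mode, for all positive PLL gains that keep the equivalent inertia positive. An example shows that two consecutive sags can defeat the criterion.

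## I. INTRODUCTION

A grid-tied VSC may lose synchronization during a voltage sag even when a stable equilibrium point (SEP) exists. Its PLL obeys a swing equation whose damping changes sign with the angle, so the equal-area criterion (EAC) can be optimistic. Zhang, Zhang and Cai [1] reduced the model to three dimensionless parameters and constructed a Lyapunov function (LF) that gives an inner estimate of the region of attraction (ROA). They applied it to rectangular sags of several durations.

The ROA at a fixed voltage has been studied extensively. Estimates have been obtained from other LFs [2], an iterative EAC [3], Zubov's method and trajectory reversing [4], and an energy function adapted to the PI controller [5]. The exact boundary may be a saddle separatrix or an unstable limit cycle [6], [7], and the limit cycles of the equivalent Josephson equation have been counted [8]. The studies closest to the present one are [9], which computes the damping ratio needed to survive a voltage step of given depth, and [4], which plots the ROA for varying parameters. Both treat parameter dependence numerically.

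A more basic question appears to have been left aside: *is a higher grid voltage always safer, and is the rectangular sag really the worst one?* In the scaling of [1], the voltage changes all three parameters at once. Raising it pushes trajectories inward on one part of a swing and outward on another, so the theory of rotated vector fields [10] does not apply directly. An inner estimate cannot decide a question about the exact region. Nor is recovery harmless in general: a converter's current recovery can destabilize the later swings of a nearby generator [11].

In this paper, both parts of the question are answered affirmatively for slip-free motion above the small-signal limit and for single sags. The proofs start from the classical variational formula of Poincaré and Melnikov [12] and add an auxiliary function, in the spirit of Dulac–Cherkas functions [13]. The new ingredients are explicit auxiliary functions that give the voltage sensitivity a definite sign for all gains.

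## II. SYSTEM MODELING AND SLIP-FREE REGION

### A. The GSS Model with Variable Grid Voltage

Let $m,\gamma,h$ and the dimensionless time $\tau$ be defined as in [1] at the pre-fault voltage, and let $U$ be the grid voltage divided by its pre-fault value. The model is

$$\delta'=\gamma(m-U\sin\delta)+x,\qquad x'=(m-U\sin\delta)+hx. \tag{1}$$

Here $\delta$ is the PLL angle relative to the grid and $x$ is the scaled integrator state. The state $z=(\delta,x)$ is continuous when $U$ jumps. Inverter mode corresponds to $h>0$. It is assumed throughout that

$$\gamma>0,\qquad \varepsilon:=1-\gamma h>0,\qquad m\ge0. \tag{2}$$

The second condition says that the equivalent inertia is positive. The third loses no generality, since the signs of $\delta,x,m$ can be reversed together.

Any constant level $U_r>0$ can be normalized to 1 by the substitution

$$(U,m,\gamma,h,x,\tau)\to\Big(\frac U{U_r},\frac m{U_r},\gamma\sqrt{U_r},\frac h{\sqrt{U_r}},\frac x{\sqrt{U_r}},\tau\sqrt{U_r}\Big). \tag{3}$$

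Statements made "at $U=1$" therefore hold at every level with an exponentially stable SEP.

Define

$$g=U\sin\delta-m,\quad f=\gamma U\cos\delta-h,\quad v=\delta'=x-\gamma g,\quad w=\delta-\gamma x.$$

For constant $U$, (1) gives

$$v'=-fv-\varepsilon g,\qquad w'=\varepsilon x. \tag{4}$$

Where $x\ne0$, a trajectory is thus a graph over $w$, with

$$\varepsilon\,\frac{d}{dw}\frac{x^2}{2}=m-U\sin\delta+hx. \tag{5}$$

The words "above" and "below" refer to the $(w,x)$ plane. The energy function in the Appendix of [1] will also be used:

$$E=\tfrac12x^2-m\delta-U\cos\delta,\qquad E'=hx^2-\gamma g^2. \tag{6}$$

### B. Equilibrium Points and the Slip-Free ROA

The SEP $(\delta_s,0)$, with $\delta_s=\arcsin(m/U)$, exists and is exponentially stable exactly when

$$U>U_{ss}:=\sqrt{m^2+\big(\max(h,0)/\gamma\big)^2}. \tag{7}$$

Only such voltages are considered. There is a saddle at $(\delta_u,0)$, where $\delta_u=\pi-\delta_s$ is nondecreasing in $U$. The set $|\delta|<\delta_u$ is called the *strip*. The *slip-free ROA* is

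$$A(U)=\{z:\text{ the solution from }z\text{ stays in the strip and tends to }(\delta_s,0)\}. \tag{8}$$

By exponential stability, the condition $z\in A(U)$ is open in $(z,U)$, and the convergence is locally uniform. Four elementary facts hold for constant $U$.

i. *A solution confined to the closed strip is bounded.* The quantity $y=x-h\delta$ has bounded derivative $-\varepsilon g$, and $v-y$ is bounded. A large $|y|$ would carry $\delta$ across the strip.

ii. *A bounded solution on which $x$ or $v$ eventually keeps its sign tends to an equilibrium.* Indeed, $w$ or $\delta$ converges, so the limit set is a single point. Hence a bounded, nonconvergent solution in the strip crosses the transversal $\Sigma=\{x=0,\ \delta_s<\delta<\delta_u\}$ infinitely often.

iii. *If a solution in the strip crosses $\Sigma$ successively at $\sigma_1\le\sigma_2$, then no point of $\Sigma$ at or beyond $\sigma_1$ is in $A(U)$.* The arc and the segment $[\sigma_1,\sigma_2]$ form a Jordan curve around the SEP whose closed exterior is positively invariant.

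iv. *Let $m>0$. If a solution starts in the strip with $v>0$, obeys $|\delta|<\pi$, and tends to the SEP, then it stays in the strip.*

To prove iv, note that an ascent cannot stop where $g<0$. Since $g<0$ on $(\delta_u,\pi)$, the solution never reaches $\delta_u$. Suppose it descends from a maximum $\delta_+<\delta_u$ to a minimum $\delta_-\le-\delta_u$. The reflection $(\delta,v)\to(-\delta,-v)$ turns this descent into an ascent from $-\delta_+$ to $-\delta_-$ of the system with parameter $-m$. The actual ascent from $\delta_-$ has $v>0$ at $-\delta_+$. At any common point, its slope $d(v^2/2)/d\delta$ would exceed that of the reflected arc by $2\varepsilon m$. It therefore keeps the larger $v$ and passes $-\delta_-\ge\delta_u$, a contradiction.

### C. Trajectories on the Boundary

**Lemma 1:** *Let $z_k\in A(U_k)$, $z_k\to z$ and $U_k\to1$, where $z$ lies in the strip but not in $A(1)$. Then the solution from $z$ at $U=1$ stays in the closed strip, and one of the following holds:*

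*(a) $m>0$, and it touches $\delta=-\delta_u$ with $v=0$;*

*(b) it tends to a saddle;*

*(c) it lies on, or approaches from outside, a periodic orbit $\Gamma$ in the strip that surrounds the SEP.*

*Moreover, each $A(U)$ is the interior of its closure.*

*Proof:* Confinement follows from continuous dependence. A contact with an edge of the strip has $v=0$. Such a point is an equilibrium, and hence unreachable, except in case (a).

Suppose neither (a) nor (b) holds. By i and ii, the solution crosses $\Sigma$ infinitely often. The crossings are nonincreasing, by iii and continuous dependence. The limit set thus lies in the closed region bounded by the first loop, and it does not contain the attracting SEP. The Poincaré–Bendixson theorem gives (c).

In case (b), the saddle may be taken to be $(\delta_u,0)$, using symmetry if $m=0$. The *tail* of the solution has $v>0$, $g>0$ and $w>\pi/2$. It is therefore a graph with $x>0$ that ends at $w=\delta_u$. A solution that stays above this graph cannot reverse $w$ inside the strip, so it is not in $A(1)$.

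For the last assertion, the interior of $\overline{A(1)}$ is positively invariant and lies in the strip. A point of it outside $A(1)$ must therefore satisfy (b) or (c). Its solution then meets the closure of an open set disjoint from $A(1)$, namely the region above the tail or the exterior of $\Gamma$. This is impossible in the interior of $\overline{A(1)}$. ∎

## III. VOLTAGE SENSITIVITY AND STABILITY CRITERIA

### A. A Sensitivity Identity

At $U=1$, write $c=\cos\delta_s$, $\eta=h/\gamma<c$ and $p=\gamma v/\varepsilon$. For a fixed initial state, define

$$D=\varepsilon^{-1}\big(x'\,\partial_U\delta-\delta'\,\partial_Ux\big).$$

The divergence of (1) is $-f$, so the variational equation gives

$$D'+fD=x\sin\delta,\qquad D(0)=0. \tag{9}$$

A positive $D$ means that a higher voltage moves the trajectory inward. Precisely, since also $\varepsilon D=x'\partial_Uw-w'\partial_Ux$,

$$\partial_U\frac{x^2}{2}\Big|_{w}=-D\ \ (x\neq0),\qquad \partial_U\delta=-\frac Dg\ \ (v=0),\qquad \partial_U\sigma=-\frac{\varepsilon D}g, \tag{10}$$

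where $\sigma$ is the position of a crossing of $\Sigma$.

The forcing in (9) changes sign on every swing. To remove this difficulty, take constants $a,n$ and set

$$\Psi=\cos\delta+a-np.$$

Using $x=v+\gamma g$ and $p'+fp=-\gamma g$, the terms in $v$ cancel:

$$(D+\Psi)'+f(D+\Psi)=\gamma Q(\delta), \tag{11}$$

$$Q=(\sin\delta-m)(\sin\delta+n)+(\cos\delta-\eta)(\cos\delta+a).$$

For example, $(a,n)=(c,m\eta/c)$ gives

$$Q=(1-\eta/c)\,\big[1+\cos(\delta+\delta_s)\big].$$

Thus the *small-signal* condition $\eta<c$ alone makes the forcing nonnegative at every angle.

The following pairs $(a,n)$ are called *admissible*. If $h\le0$, the only admissible pair is $(c,0)$, for which

$$Q=1+\cos(\delta+\delta_s)-\eta(\cos\delta+c).$$

If $h>0$, then $m^2+\eta^2<1$, and the admissible pairs are the points of the ellipse

$$a^2+n^2-(\eta a+mn)^2=1-m^2-\eta^2. \tag{12}$$

On this ellipse $a^2+n^2\le1$, so the constant term of

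$$Q=(1-\eta a-mn)+(a-\eta)\cos\delta+(n-m)\sin\delta$$

is positive. By (12), it equals the amplitude of the remaining terms. The support function of the ellipse is

$$\max\,(a-np)=r(p):=\sqrt{c^2-2m\eta p+(1-\eta^2)p^2}, \tag{13}$$

so in particular $a\le r(0)=c$.

In both modes, an admissible pair therefore has $a\le c$ and $Q\ge0$ on the closed strip, with finitely many zeros. Put $\Omega(\tau)=\exp\int_0^\tau f$. By (11), $\Omega\,(D+\Psi)$ is strictly increasing along every nonconstant solution in the closed strip. Its sign is supplied by the next lemma, proved in Appendix A.

**Lemma 2:** *At $U=1$, let a nonconstant solution start in the strip and stay in the closed strip. Then, for some admissible pair, $D+\Psi\ge0$ at some time preceding any contact with the edges.*

### B. Nesting of the Slip-Free ROA

Let $U_{ss}<U_1<U_2$, and suppose that some $z\in A(U_1)$ is not in $A(U_2)$. By openness, there is a smallest level above $U_1$ at which $z$ is not in the slip-free ROA. Normalize this level to 1. Then $z\in A(U)$ for all $U$ slightly below 1, and Lemmas 1 and 2 apply. Each case of Lemma 1 leads to a contradiction.

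*Case (a).* At the contact, $\Psi=a-c\le0$ and $D+\Psi>0$, so $D>0$. Since $g=-2m$ there, (10) gives $\partial_U\delta>0$. For $U$ slightly below 1, the solution passes below $-\delta_u(1)$ and leaves its strip.

*Case (b).* First, $\Omega\Psi\to0$. For $h>0$, this holds because $f\to-\gamma c-h<0$. For $h\le0$, the tail satisfies $0\le\Psi\le\delta_u-\delta=O(v)$, while $(\Omega v)'/(\Omega v)=-\varepsilon g/v$ tends to a negative constant.

As $\Omega(D+\Psi)$ is eventually positive and increasing, $D>0$ far along the tail. By (10), the solution for $U$ slightly below 1 passes above the tail. It stays above, because $\sin\delta>0$ on the tail and its slope (5) would be the larger one at any common point. Hence it cannot reverse $w$ inside its strip, and $z\notin A(U)$.

*Case (c).* Let $\Gamma$ have period $T$ and multiplier $\lambda=\exp(-\oint f\,d\tau)$. If $\lambda<1$, the cycle is hyperbolic and attracting. It persists and attracts $z$ for all $U$ near 1, a contradiction.

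If $\lambda\ge1$, apply Lemma 2 to the solution from a point $\zeta\in\Gamma$, taking $\zeta=z$ if $z\in\Gamma$. For large $\tau$, the function $G=D+\Psi$ satisfies

$$G(\tau+T)>\lambda G(\tau)\ge G(\tau)>0.$$

Since $\Psi$ is periodic, $D$ increases between two late successive crossings $\sigma_1,\sigma_2$ of $\Sigma$. By (10), $\sigma_2>\sigma_1$ for $U$ slightly below 1. The solution from $z$ crosses $\Sigma$ at $\sigma_1$ if $z=\zeta$, and beyond $\sigma_1$ otherwise, by continuity. Fact iii gives $z\notin A(U)$.

Thus $A(U_1)\subset A(U_2)$.

Now let $U(\tau)$ be nondecreasing. If it is a step function, nesting shows that the solution map from time 0 to time $\tau$ sends $A(U(0))$ into $A(U(\tau))$. A general profile is an $L^1$ limit of nondecreasing step functions with values in $[U(0),U(\tau)]$. By Gronwall's inequality, the image then lies in $\overline{A(U(\tau))}$. The image is open, because the solution map is a homeomorphism, so by Lemma 1 it lies in $A(U(\tau))$. This proves:

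**Theorem 1:** *Suppose (2) holds. If $U_{ss}<U_1\le U_2$, then*

$$A(U_1)\subset A(U_2). \tag{14}$$

*If $U(\tau)$ is nondecreasing, $U(0)>U_{ss}$ and $z(0)\in A(U(0))$, then $z(\tau)\in A(U(\tau))$ for all $\tau\ge0$. In particular $|\delta|<\pi$ throughout, and the state tends to the final SEP if $U$ is eventually constant.*

No bound on the speed of the recovery is required.

### C. The Worst-Case Single Sag

Let $m>0$ and $U_{ss}<1$, and let the VSC start at its pre-fault SEP $z_0=(\delta_0,0)$, where $\delta_0=\arcsin m$. (If $m=0$, a sag does not move the state.)

A *single sag* is a profile $U(\tau)$ with $U(0)\le1$ that is first nonincreasing, then nondecreasing, and eventually constant. Rectangular sags and permanent steps are included. The VSC *rides through* if $|\delta|<\pi$ at all times and the state tends to the final SEP.

Theorem 1 handles the rising part of a sag. The falling part needs a second estimate, proved in Appendix B.

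**Lemma 3:** *At $U=1$ with $h>0$, let a solution start at $(\delta_0,0)$ with $0<\delta_0<\delta_s$ and stay in the strip. If it reaches $\delta=0$, then $D>0$ at the first such time.*

Suppose the VSC rides through the permanent step to $U_f\in(U_{ss},1)$. By iv, $z_0\in A(U_f)$. By Theorem 1, $z_0\in A(U)$ for all $U\in[U_f,1]$.

*1) The first loop.* For $U\in[U_f,1)$, the step response from $z_0$ begins with an upper arc ($x>0$), on which $w$ increases. A lower arc ($x<0$) follows and returns to the axis at some $w_1\le\delta_s$. Either arc may end at the SEP; if the upper one does, put $w_1=\delta_s$. The argument of iii gives $w_1>\delta_0$.

Let $\Lambda_U$ be the compact region bounded by these arcs and the segment $[\delta_0,w_1]$, and put $\Lambda_1=\{z_0\}$. It lies in the strip and is positively invariant at level $U$. It contains no periodic orbit, since one would separate $z_0$ from the SEP. Hence $\Lambda_U\subset A(U)$ by the Poincaré–Bendixson theorem.

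The region $\Lambda_U$ is also the union of the vertical segments joining the closure of the step response to the $w$ axis. It therefore depends continuously on $U$ in the Hausdorff metric.

*2) Partial nesting.* It is claimed that

$$\Lambda_{U'}\cap\big(\{x\ge0\}\cup\{\delta\le0\}\big)\subset\Lambda_U,\qquad U_f\le U\le U'\le1. \tag{15}$$

On the upper arc, $x\sin\delta>0$, so $D>0$ by (9).

On the lower arc, the points with $\delta\le0$ form at most one subarc. Indeed, at $\delta=0$ one has $v=\gamma m-w/\gamma$, and $w$ is decreasing, so the arc cannot return to this line after leaving it with $v\ge0$. If $h\le0$, there is no such subarc, because (6) gives $\delta\ge\delta_0$. If $h>0$, then $D>0$ at its first point by Lemma 3, and throughout it by (9).

Now let $z\in\Lambda_U$ have $x>0$ or $\delta\le0$. In the latter case $x<0$, since $w>0$. In both cases, $z$ lies on the vertical segment from the axis to a boundary point at which $x\neq0$ and $D>0$. By (10), this segment lengthens when $U$ is slightly reduced.

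The set of levels with $z\in\Lambda_U$ is thus closed and contains a left neighborhood of each of its points above $U_f$. It therefore extends down to $U_f$. Points with $x=0$ are limits of points with $x>0$, except in the trivial case $U'=1$. This proves (15).

*3) An invariant family.* Define the compact sets

$$M(U)=\bigcup_{U\le U'\le1}\Lambda_{U'}.$$

Follow a solution at level $U$ from a point of $\Lambda_{U'}$ with $U'>U$. While $x<0$ and $\delta>0$, it cannot leave $\Lambda_{U'}$: on the lower arc its slope (5) is the larger one, and $w$ is decreasing. During this time it also stays in the strip of level $U$, because $0<\delta<w$, and (15) places the axis point with coordinate $w$ in $\Lambda_U$.

If the solution ever has $x\ge0$ or $\delta\le0$, it is in $\Lambda_U$ from the first such time onward, by (15). Otherwise it tends to the SEP, by ii. Thus $M(U)$ is positively invariant at level $U$, and $M(U)\subset A(U)$.

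The set $M(U)$ contains $z_0$ and grows as $U$ falls. Hence $z(\tau)\in M(U(\tau))$ for every nonincreasing step profile with values in $[U_f,1]$. By approximation and compactness, the same holds for every nonincreasing profile in that range. Theorem 1 applies once the recovery starts. Since the permanent step is itself a single sag, the following criterion is obtained.

**Theorem 2:** *Suppose (2) holds, $m>0$ and $U_{ss}<U_f<1$. Starting from its pre-fault SEP, the VSC rides through every single sag with $U(\tau)\ge U_f$ if and only if it rides through the permanent step to $U_f$.*

By iv, (14) and openness, there is a single number $U_{cr}\in[U_{ss},1)$ such that, for $U_f\in(U_{ss},1)$, these conditions hold exactly when $U_f>U_{cr}$. Bisection on step responses therefore finds the exact depth limit for the whole class of single sags.

## IV. LIMITS OF THE CRITERIA AND AN APPLICATION EXAMPLE

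### A. Two Counterexamples

*Two sags can cause a slip.* Take $m=1/2$ and $U_f=\pi/(3\sqrt3)\approx0.605$. At this level, the potential in (6) has equal values at $\delta_0=\pi/6$ and at $\pi/2$. For $h=0$ and any $\gamma>0$, the step response stays between these angles and converges by LaSalle's principle. By openness, it also converges in the strip for sufficiently small $h>0$. All single sags down to $U_f$ are then ridden through.

Now consider the conservative limit $\gamma=h=0$. Apply $U_f$ until the state comes to rest at $\pi/2$, and then restore $U=1$. The back swing reaches $\delta=0$ with $x^2/2=1-\pi/4$. At that instant, apply $U_f$ again. The energy is now $1-\pi/4-U_f\approx-0.39$, whereas the saddle energy is

$$-\delta_u/2+\sqrt{U_f^2-1/4}\approx-0.74.$$

The angle turns before $-\pi/2$, passes the saddle, and exceeds $3\pi$ in finite time. With the same switching times, this slip persists for small $\gamma,h>0$. Theorem 2 thus does not extend to double sags.

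*The unrestricted ROA in the plane is not nested.* Take $h=0$ and $0<m<U_1<U_2$. Start at $x=0$ with

$$\delta_u(U_1)-2\pi<\delta<\delta_u(U_2)-2\pi.$$

As $\gamma\to\infty$, (1) reduces in the time $s=\gamma\tau$ to $d\delta/ds=-g$, $x=0$. This limit tends to $\delta_s(U_1)$ at level $U_1$, but to $\delta_s(U_2)-2\pi$ at level $U_2$. By (6), these equilibria attract neighborhoods that do not depend on $\gamma$, so the same outcome holds for large finite $\gamma$. Some angular restriction in (8) is therefore necessary.

### B. Ride-Through Assessment: An Application Example

At $U=1$, the LF of [1] is

$$V=\tfrac12\big[x-h(\delta-\delta_s)\big]^2+\varepsilon W(\delta),\qquad W(\delta)=\int_{\delta_s}^\delta(\sin s-m)\,ds. \tag{16}$$

For $m,h>0$, let $\delta_{cr}\in(\delta_s,\delta_u)$ solve $\gamma(\sin\delta-m)=h(\delta-\delta_s)$. It is shown in [1] that if $\delta_u-2\pi<\delta<\delta_u$ and $V<V_{cr}=\varepsilon W(\delta_{cr})$, then $V$ is nonincreasing and the state tends to the SEP. Since $W\ge W(\delta_u)$ on $[\delta_u-2\pi,-\delta_u]$, such a state belongs to the slip-free ROA.

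The test case of [1] has $(m,\gamma,h)=(0.5,\,1.414,\,0.0225)$, so $U_{ss}\approx0.5003$. At $U_f=0.58$, (3) gives the parameters $(0.862,\,1.077,\,0.0295)$, with $\delta_s\approx1.039$ and $\delta_{cr}\approx2.045$. At the pre-fault state,

$$V(\pi/6,0)\approx0.083<V_{cr}\approx0.093.$$

Hence $0.50<U_{cr}<0.58$. By Theorem 2, this one evaluation certifies every single sag that stays at or above 0.58 pu, whatever its onset, duration and recovery.

For a deeper and shorter fault, such as the 0.2 pu dip in [1], Theorem 1 applies instead. Once the voltage exceeds $U_{ss}$ and the state passes the LF test at the instantaneous voltage, any further monotone recovery is safe.

## V. CONCLUSION

For the second-order GSS model with positive equivalent inertia, this paper has shown that the exact slip-free ROA is nested in the grid voltage above the small-signal limit. In that range, the permanent step is the worst single sag of a given depth. Any rigorous slip-free certificate at a constant voltage thereby becomes a certificate for a class of time-varying profiles, without added conservativeness. The results assume fixed current references, a fixed grid impedance and no phase jump. Voltage-dependent current injection and outer control loops are not covered and remain to be studied.

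## APPENDIX

### A. Proof of Lemma 2

If $h\le0$, then $\Psi=\cos\delta+c>0$ at $\tau=0$, which suffices.

Let $h>0$, and suppose the lemma fails. By (13),

$$D+\cos\delta+r(p)<0 \tag{A1}$$

at all times before any contact with the edges. The edge $\delta=\delta_u$ is never reached, since a contact there would be the saddle itself.

In the strip, $\cos\delta>-c$. Also, $r(p)<c$ holds exactly when $0<p<p_*:=2m\eta/(1-\eta^2)$. Therefore

$$D\ge0\quad\Longrightarrow\quad|\delta|>\pi/2\ \text{ and }\ 0<p<p_*. \tag{A2}$$

This applies at $\tau=0$, so $m>0$.

*Start with $\delta>\pi/2$.* While $D\ge0$, (A2) gives $v>0$, $x>0$ and $f<0$, so $D'>0$ by (9). Hence $D$ increases forever, and the solution tends to the saddle. But then $\cos\delta+r(p)\to0$, contradicting (A1).

*Start with $\delta<-\pi/2$.* While $x<0$, (9) and (A2) keep $D\ge0$, $v>0$ and $\delta<-\pi/2$. This cannot last forever, as there is no equilibrium with $\delta\in[-\delta_u,-\pi/2]$. So there is a time, marked by the subscript 1, at which

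$$D_1\ge0,\quad x_1\ge0,\quad -\delta_u<\delta_1<-\pi/2,\quad r(p_1)<a_1:=-\cos\delta_1<c.$$

Use (11) with the pair $(a_1,0)$, for which

$$Q=1-\eta\cos\delta-m\sin\delta+a_1(\cos\delta-\eta).$$

Let $\theta=\arccos\eta\in(\delta_s,\pi/2)$. On $[-\pi,0]$ one has $Q\ge1-\eta a_1-|a_1-\eta|>0$. On $[0,\theta]$ one has $Q\ge1-\sqrt{m^2+\eta^2}>0$.

Hence $D+\cos\delta+a_1\ge0$ until $\delta$ reaches $\theta$. By (A1), $r(p)<a_1$ during this time, so $p$ stays in a compact subinterval of $(0,p_*)$. In particular, $\delta$ increases and does reach $\theta$.

Along this ascent, the function $H=v^2/(2\varepsilon)-m\delta-\cos\delta$ satisfies

$$dH/d\delta=-(\cos\delta-\eta)\,p.$$

It decreases only on $[-\theta,\theta]$, and by at most

$$2p_*(\sin\theta-\eta\theta)\le2p_*(1-\eta)=\frac{4m\eta}{1+\eta}\le2m. \tag{A3}$$

To bound its initial value, put $d=c-a_1>0$. From $r(p_1)<a_1$,

$$2m\eta p_1>c^2-a_1^2>\eta d,$$

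so $p_1>d/(2m)$. From $x_1\ge0$,

$$v_1\ge\gamma|\sin\delta_1|\ge\gamma(1-a_1)\ge\gamma d.$$

Together these give

$$\frac{v_1^2}{2\varepsilon}=\frac{p_1v_1}{2\gamma}\ge\frac{d^2}{4m}\ge d-m.$$

If $H_u$ denotes the value of $H$ at the saddle, it follows that

$$H_1-H_u=\frac{v_1^2}{2\varepsilon}+m(\delta_u-\delta_1)-d>(\pi-1)m.$$

By (A3), $H>H_u+(\pi-3)m$ throughout the ascent. On $[\theta,\delta_u]$ the potential $-m\delta-\cos\delta$ is at most $H_u$, so $v$ stays bounded away from zero. The solution therefore crosses $\delta_u$, a contradiction. ∎

### B. Proof of Lemma 3

Let $\varphi=\delta-\delta_s$, so that $W=c-\cos\delta-m\varphi\ge0$ on $[0,\delta_u]$. Put $\beta=(1-c)/W(0)$. Since

$$1/\beta=\delta_s\cot(\delta_s/2)-1\ge\pi/2-1,$$

one has $0<\beta<2$. Define

$$C=\cos\delta-c-\beta W,\qquad B=\eta\tan\delta_s-\tfrac\beta2(g-\eta\varphi),\qquad \Phi=C+Bp-\frac{\beta v^2}{2\varepsilon}.$$

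On differentiating with (4) and (9), the terms in $v$ and $v^2$ cancel:

$$(D+\Phi)'+f(D+\Phi)=\gamma\big[g(\sin\delta-B)+(\cos\delta-\eta)C\big]=\gamma\,(Q_0+\eta Q_1), \tag{A4}$$

where

$$Q_0=1-\cos\varphi+\beta\big(\tfrac12g^2-W\cos\delta\big)=\int_{\delta_s}^{\delta}\big[\sin(s-\delta_s)+\beta W(s)\sin s\big]\,ds,$$

$$\begin{aligned}Q_1&=W+\beta\big(W-\tfrac12g\varphi\big)+(c\varphi-g)\tan\delta_s\\&=W+\int_{\delta_s}^{\delta}(\delta-s)\Big[\tan\delta_s+\tfrac\beta2(s-\delta_s)\Big]\sin s\,ds.\end{aligned}$$

Both functions are nonnegative on $[0,\delta_u]$. For $Q_1$, the bracket exceeds $\tan\delta_s-\delta_s>0$. For $Q_0$, the integrand is positive when $s>\delta_s$. It is nonpositive when $0\le s\le\delta_s$, because convexity of $W$ and concavity of the sine give

$$\beta W(s)\le(1-c)\frac{\delta_s-s}{\delta_s}\le m\,\frac{\delta_s-s}{\delta_s}\le\sin(\delta_s-s).$$

Since $\eta>0$ and $Q_1\ge W$, the right side of (A4) is positive except at $\delta_s$. Hence $\Omega(D+\Phi)$ increases strictly until $\delta$ reaches 0.

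It remains to check the endpoints. The function $C$ vanishes at $0$ and at $\delta_s$ and is concave between them, so $C(\delta_0)\ge0$. At the start, $v=-\gamma g$ with $g<0$, and therefore

$$\Phi=C(\delta_0)-\frac{\gamma^2\eta g}{\varepsilon}\Big(\tan\delta_s+\tfrac\beta2\varphi\Big)\ge0.$$

At the first arrival at $\delta=0$, one has $p\le0$, $C=0$, and

$$B(0)=\eta\tan\delta_s+\tfrac\beta2(m-\eta\delta_s)>0,$$

because $m>c\,\delta_s>\eta\delta_s$. Thus $\Phi\le0$ there, while $D+\Phi>0$. It follows that $D>0$. ∎
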